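# The Value of an Arbitrator in Competitive Staff Selection with Department-Specific Skills

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much an arbitrator can add in the staff selection game when $k$ departments value the applicants differently. Applicants are independent, their values are non-negative and publicly observed, and ties are broken by a fair lottery. We compare the best subgame perfect correlated equilibrium with the best subgame perfect Nash equilibrium with public randomisation, under the utilitarian, egalitarian, republican and libertarian criteria. For two departments the arbitrator adds nothing. For every $k\ge3$ the supremum of the ratio is exactly $k$, and three applicants with different distributions suffice to approach it. For large $k$ we also construct a symmetric game with i.i.d. applicants in which the arbitrator gives every department a fraction $1-O(k^{-1/2})$ of what it would earn without competitors. In that game no subgame perfect Nash equilibrium gives any department more than a fraction $(1+O(k^{-1/2}))/k$.

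## 1. Introduction

In the staff selection problem of Baston and Garnaev [4], two departments with one vacancy each interview $N$ applicants together. After each interview they decide simultaneously whether to make an offer. An applicant with two offers picks one at random, and an applicant with none is lost.

Ramsey and Szajowski [10] introduced into this game an arbitrator who gives private advice in the sense of Aumann [3]. They selected correlated equilibria stage by stage, using four criteria of Greenwald and Hall [9]. Each criterion turned out to be met by a Nash equilibrium or by a coin toss between two of them. They closed by proposing a study of correlated equilibria in the model of Garnaev [7], where the departments need different skills and so value an applicant differently.

We ask how far an arbitrator can improve on such solutions, allowing any number $k$ of departments and any non-negative vector of values. The ratio of the best correlated to the best Nash welfare was named the mediation value by Ashlagi, Monderer and Tennenholtz [2]. It is unbounded over general finite games. We study its subgame perfect version.

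The closest results on competitive selection assume that all departments value an applicant equally. Gensbittel, Pizarro and Renault [8] gave recursions for the best and worst subgame perfect equilibria of two players with a continuous i.i.d. law. They also proved a tight efficiency bound of $4/3$ for two applicants. Ezra, Feldman and Kupfer [6] showed that each of $k$ players can secure $1/(2k)$ of the expected sum of the $k$ best values. With common values, therefore, an arbitrator can at most double the total payoff.

With department-specific values and independent applicants we obtain the following.

* For two departments, every subgame perfect correlated equilibrium is weakly Pareto dominated by a subgame perfect Nash equilibrium with a public lottery (Section 4).
* For every $k\ge3$, the arbitrator can multiply each of the four criteria by a factor arbitrarily close to $k$, and never by more (Sections 3 and 5).
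* For large $k$, there is a symmetric game with i.i.d. applicants in which all departments gain a factor $k-O(\sqrt k)$ at once (Section 6).

Both examples are built on the vertex $F$ of the polytope of correlated equilibria computed in [10]. This vertex is Pareto dominated, and none of the four criteria selects it. However, it leaves the applicant unhired more often than any Nash equilibrium does. That harms a third department, which would like a rival to leave the market. The harm is small, but it can change earlier decisions on which much more depends.

Three familiar ideas are used. Deviations are punished by a worst equilibrium, as in Abreu [1]. Multiplicity of equilibria near the end of a finite game supports cooperation earlier, as in Benoît and Krishna [5]. Rare, very large prizes are standard in lower bounds for prophet inequalities (see e.g. [6]).

## 2. Correlated equilibria in the game with $k$ departments

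Let $K=\{1,\dots,k\}$. Each of the $N$ applicants is described by an integrable random vector $X=(X^1,\dots,X^k)$ with non-negative coordinates. The vectors of different applicants are independent and their laws are known.

At an interview everybody observes $X$ and an independent uniform random number $A$, the *public lottery*. The departments still searching then simultaneously *offer* or *pass*. If there are offers, one offering department $i$ is chosen uniformly at random. It hires the applicant, receives $X^i$ and leaves. Offers and appointments are observed. A department which never hires receives $0$. (The shortfall cost of [10] is covered by adding it to all values.)

Denote by $\Gamma(S,n)$ the subgame in which the set $S$ is still searching and $n$ applicants remain. We always write $s=|S|$.

**Definition 1.** A *correlated strategy* is a measurable rule assigning to each public history, including the current $X$ and $A$, a distribution on the subsets of $S$. The arbitrator draws a subset $B$ and privately advises the members of $B$ to offer and the others to pass. The set $B$ becomes public when the interview ends. The strategy is *memoryless* if the distribution depends only on $S$, $n$ and $X$.

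**Definition 2.** A correlated strategy is a *subgame perfect correlated equilibrium* (CE) if after no history can a department gain by departing from its advice. It is a *subgame perfect Nash equilibrium* (SPE) if, in addition, the rule ignores past advice and advises the departments independently given the public history.

Thus an SPE may use mixed actions, the public lottery and the whole record of offers. Equilibria exist by backward induction, and it suffices to check deviations at a single interview. The continuation of a CE (an SPE) after any interview is a CE (an SPE) of the resulting subgame. The equilibria constructed recursively in [10] are memoryless CEs.

If no other department offers, a department simply compares its value with its continuation payoff. The other case is covered by the following lemma.

**Lemma 1.** *Let department $i$ have value $x$, and let $c\ge1$ other departments offer. Suppose that, whatever $i$ does, its continuation payoff lies in $[m-\gamma,m]$ when one of them hires. Then offering is strictly better than passing if $x>m+k\gamma$, and strictly worse if $x<m-k\gamma$.*

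**Proof.** Passing yields between $m-\gamma$ and $m$. Offering yields between $\frac{x+c(m-\gamma)}{c+1}$ and $\frac{x+cm}{c+1}$. The gain from offering therefore lies between $\frac{x-m-c\gamma}{c+1}$ and $\frac{x-m+(c+1)\gamma}{c+1}$, and $c+1\le k$. ∎

An action which is strictly worse against every set of offers advised to the others is never advised in a CE.

We also need the stage game of [4, 10]. For $v<u$ and $0<\varepsilon<1$, put $y=u-\varepsilon(u-v)$. Two *contenders* play

$$
\begin{array}{c|cc}
&\text{offer}&\text{pass}\\ \hline
\text{offer}&\left(\frac{y+u}2,\frac{y+u}2\right)&(y,u)\\
\text{pass}&(u,y)&(v,v)
\end{array}
$$

**Lemma 2** (see [10]). *In every correlated equilibrium of this matrix game each contender receives between $y$ and $u$. In a Nash equilibrium both pass with probability at most $\left(\frac{\varepsilon}{2-\varepsilon}\right)^2$. There is a correlated equilibrium $F$ in which both pass with probability $\frac{\varepsilon}{4-3\varepsilon}$.*

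**Proof.** Offering secures $y$, and no entry exceeds $u$. The Nash equilibria are the two profiles with one offer and the mixed profile in which each contender passes with probability $\varepsilon/(2-\varepsilon)$.

Let $F$ give probability $\varphi=\varepsilon/(4-3\varepsilon)$ to two passes and $(1-\varphi)/2$ to each profile with one offer. Advice to offer is obeyed because $y>v$. Advice to pass is obeyed because $\varphi(y-v)=\frac{1-\varphi}2\cdot\frac{u-y}2$. ∎

## 3. Selection criteria and the value of an arbitrator

Let $u^i_n$ be the optimal reward of department $i$ when it searches alone among the last $n$ applicants. We assume that $u^i_N>0$ for every $i$.

**Definition 3.** For a payoff vector $(v_1,\dots,v_k)$, the *utilitarian*, *egalitarian*, *republican* and *libertarian* criteria $W$ are $\sum_i v_i$, $\min_i v_i$, $\max_i v_i$ and $v_1$, respectively. The *value of an arbitrator* in a given game is

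$$
\sup_{\rm CE}W\Big/\sup_{\rm SPE}W .
$$

Its supremum over all games with $k$ departments is denoted by $M_W(k)$.

**Theorem 1.** *Every CE of $\Gamma(S,n)$ pays department $i\in S$ between $u^i_n/s$ and $u^i_n$. Hence $1\le M_W(k)\le k$ for all four criteria.*

**Proof.** A lone searcher could simulate its rivals, the lotteries and the arbitrator. This gives the upper bound on the payoff. For the lower bound, let $i$ ignore all advice and offer only at the optimal stopping time of the lone searcher. Whatever the applicants' values, that offer succeeds with probability at least $1/s$. Finally, each $W$ is monotone and positively homogeneous, and every SPE is a CE. ∎

## 4. Games with two departments

**Theorem 2.** *Let $k=2$. For every CE there is an SPE which pays each department at least as much. Hence $M_W(2)=1$ for all four criteria.*

**Proof.** A department left alone plays optimally and earns $u^i_n$. So, against an offer of its rival, offering rather than passing changes the payoff of $i$ by $(x_i-u^i_{n-1})/2$, where $x_i$ is its current value.

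*Step 1: the worst punishments need no arbitrator.* We construct by induction an SPE $L_1$ of $\Gamma(K,n)$, with payoffs $(h_n,\ell_n)$, such that every CE pays department 1 at most $h_n$ and department 2 at least $\ell_n$. For $n=0$ there is nothing to prove.

Drop the index $n-1$ from $h,\ell,u^1,u^2$, and note that $h\le u^1$ and $\ell\le u^2$. In any CE, department $i$ offers if $x_i>u^i$, and department 2 passes if $x_2<\ell$. Define $L_1$ by the first case that applies, continuing with $L_1$ if nobody hires.

1. If $x_1\ge u^1$ and $x_2>u^2$, both offer. In any CE department 2 offers. So department 1 gets at most $(x_1+u^1)/2$ and department 2 at least $(x_2+u^2)/2$.
2. If $x_1>u^1$, only department 1 offers. In any CE it offers and gets at most $x_1$, while department 2 can secure $u^2$ by passing.
3. If $x_2\ge\ell$, only department 2 offers. Here $x_1\le u^1$, so department 1 gets at most $u^1$ in any CE. Department 2 secures $x_2$ by offering. This is clear if $x_2\le u^2$. Otherwise it offers surely and $x_1<u^1$, so its rival passes.
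4. If $x_2<\ell$, department 2 passes and department 1 offers exactly when $x_1>h$. In any CE department 2 passes, so department 1 gets at most $\max\{x_1,h\}$. If $x_1>h$, department 1 offers and department 2 gets $u^2$. Otherwise department 2 gets at least $\ell$.

In each case the prescribed actions are mutual best replies and attain the stated bounds. Integrating over $X$ completes the induction. By symmetry, for each $i$ the lowest CE payoff $\ell^i_n$ of department $i$ is attained by an SPE.

*Step 2: the advice can be made public.* Let $\sigma$ be a CE. We construct $\sigma'$, and show by backward induction that it is an SPE which pays at least as much.

As long as no offer has been prescribed or made, use the public lottery to simulate both the lottery of $\sigma$ and its advice $B$. Let $(v_1,v_2)$ be the continuation payoffs of $\sigma$ after the advice $\emptyset$ has been obeyed. Publicly prescribe a set $B'$ of offers as below. If a prescribed offer is withheld and nobody hires, continue with the worst SPE for a department which withheld one.

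If $x_i>u^i$ for some $i$, put $B'=B$. Offering is dominant for $i$, so $i\in B$ surely and the rival's advice is a best reply to an offer. Thus $B$ is obeyed even when public, and the payoffs are unchanged.

Suppose now that $x_i\le u^i$ for both $i$. A single offer by $i$ is then enforceable whenever $x_i\ge\ell^i$. There are three cases.

* If $B\ne\emptyset$, put $B'=\{i\}$ with $i$ drawn uniformly from $B$. The payoffs are unchanged. Also $x_i\ge\ell^i$, since otherwise $\sigma$ would never advise $i$ to offer.
* If $B=\emptyset$ and $x_i>v_i$ for some $i$, put $B'=\{i\}$. Then $x_i>v_i\ge\ell^i$, and the rival $j$ receives $u^j\ge v_j$.
* Otherwise put $B'=\emptyset$ and continue the simulation. By induction each $i$ receives at least $v_i\ge x_i$, so neither gains by offering.

In every case the prescription is obeyed and nobody is worse off. ∎

## 5. Games with three applicants

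**Theorem 3.** *For every $k\ge3$ and each of the four criteria, $M_W(k)=k$. The supremum is approached by memoryless CEs of games with three applicants, of whom the first and last are deterministic and the second has two possible types.*

**Proof.** Put $\Delta=\frac1{k-1}-\frac1k$ and $y=\frac1{k-1}-\frac\Delta2$. Fix $H>1$ and $z\in\left(\frac1{k-1},\frac1{k-2}\right)$, and define the decreasing function

$$
f(\mu)=\frac12\left(\frac{z+1}{k}+\frac1{k-1}-\mu\Delta\right).
$$

The applicants have the following values.

| Applicant | Dept. 1 | Dept. 2 | Dept. 3 | Depts. $4,\dots,k$ |
|---|---|---|---|---|
| first | $0$ | $f(1/6)$ | $0$ | $0$ |
| second, type I (probability $1/2$) | $H$ | $z$ | $z$ | $z$ |
| second, type II (probability $1/2$) | $y$ | $0$ | $y$ | $0$ |
| third | $1$ | $1$ | $1$ | $1$ |

At the third interview everybody offers, and each of the $s$ remaining departments receives $1/s$.

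*The second interview, after a department $j\ne1$ has left.* The continuation payoff is $1/(k-2)$ if a rival hires and $1/(k-1)$ if nobody does. Department 1 offers to type I, and the others pass because $z<1/(k-2)$. Nobody offers to type II, because $y<1/(k-1)$. So all CEs give the same payoffs. These are positive and do not depend on $j$, and department 1 receives more than $H/2$.

*The second interview, with all departments present.* Everybody offers to type I, because $z>1/(k-1)$. For type II only departments 1 and 3 may offer, and they play the game of Lemma 2 with $\varepsilon=1/2$. If both pass with probability $\mu$, the payoff of department 2 in $\Gamma(K,2)$ is $f(\mu)$. Every SPE has $\mu\le1/9$, whereas $F$ has $\mu=1/5$. Whatever $\mu$ is, department 1 receives at most $H/(2k)+1$.

*The first interview.* By Lemma 1 with $\gamma=0$, department 1 passes in every CE, since its value is $0$ and its continuation payoffs are positive. Given this, departments $3,\dots,k$ pass for the same reason. Thus department 2 compares $f(1/6)$ with its payoff in $\Gamma(K,2)$.

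In an SPE that payoff is at least $f(1/9)$. So department 2 passes, and department 1 receives at most $H/(2k)+1$.

Now let the arbitrator use $F$ for type II when all are present, and any stage Nash equilibrium if department 1 has left. Department 2 hires the first applicant, because $f(1/6)>f(1/5)$. This is a memoryless CE which pays department 1 more than $H/2$.

The other departments receive between $1/k$ and $1$ in every CE. Letting $H\to\infty$ gives the ratio $k$ for the utilitarian, republican and libertarian criteria. For the egalitarian criterion, multiply all values of department 1 by $H^{-2}$. The equilibria do not change, and for large $H$ department 1 always has the smallest payoff. Theorem 1 gives the matching upper bound. ∎

**Remark.** Selecting stage by stage, as in [10], also loses a factor tending to $k$ in this example. For type II with all present, replace two offers, and also two passes, by a single offer of a randomly chosen contender. The result is a lottery over pure equilibria, and it is strictly better for every department if $\mu>0$. Each of the four criteria therefore selects $\mu=0$, and department 2 then passes at the first interview.

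## 6. The multi-stage game with identically distributed applicants

The last example used a particular order of applicants and favoured one department. We now return to the i.i.d. applicants and symmetric departments of [10]. By symmetry we write $u_n$ for $u^i_n$.

**Theorem 4.** *There is a constant $C$ such that, for every sufficiently large $k$, some game with $N=\lfloor\sqrt k\rfloor$ i.i.d. applicants has the following properties. The law of $X$ has finite support and is invariant under permutations of the departments, and*

1. *every SPE and every memoryless CE pays each department at most $(1+C/\sqrt k)\,u_N/k$;*
2. *some CE pays each department at least $(1-C/\sqrt k)\,u_N$.*

*In particular, the value of an arbitrator in this game is $k-O(\sqrt k)$ under all four criteria.*

The proof occupies the rest of this section. No attempt is made to optimise the constants.

### 6.1. The applicants

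Fix a large $k$ and put

$$
r=k-4,\qquad \Delta=\frac1{r-1}-\frac1r,\qquad y=\frac1{r-1}-\frac\Delta k,\qquad \gamma=\frac{3\Delta}{k^2},
$$

$$
w_1=500\,k^{-3/2},\qquad w_2=1-w_1-\frac{2y}k,\qquad z_2=\frac2{\sqrt k}.
$$

A number $z_1\in(1.9/k,\,2.2/k)$ will be chosen in Section 6.2. For small $\delta>0$, an applicant is drawn as follows.

* With probability $1-2\delta$ the applicant is *ordinary*. A uniformly random pair of departments in $K$ has value $y$, and the others have value $\delta$.
* For $\tau=1,2$, with probability $\delta$ the applicant is a *specialist of kind $\tau$*. A uniformly random *home* department in $K$ has value $kw_\tau/\delta$, and the others have value $z_\tau$.

Throughout, $o(1)$ refers to $\delta\to0$ with $k$ fixed, uniformly over equilibria, while $O(\cdot)$ refers to $k\to\infty$. Note that $k\gamma=O(k^{-3})$. Only subgames with $s\ge k-N+n$ can arise, and we consider no others. For $n\ge1$, the numbers $1/s$, $1/(s-1)$ and $y$ all lie in $[1/k,\,1.01/k]$.

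We have $\mathbf E X^i=1+o(1)$, so every CE payoff is at most $u_N\le N+o(1)$. By Lemma 1, for small $\delta$ offering is strictly dominant for a home department which is still searching. Moreover, the payoff of $i$ in any CE of $\Gamma(S,n)$ is

$$
G_i+w_1p_{i1}+w_2p_{i2}+o(1). \tag{1}
$$

Here $G_i$ is its expected payoff given that the current applicant is ordinary. The number $p_{i\tau}$ is the probability that it hires the current applicant, given that this is a specialist of kind $\tau$ with home $i$. All other outcomes have total probability at most $2\delta$ and bounded conditional payoff.

### 6.2. The last two interviews

All values are positive, so everybody offers at the last interview and receives $\mathbf EX^i/s=1/s+o(1)$.

Let $n=2$. Since $z_1,z_2>1/(s-1)$, everybody offers to a specialist, and $p_{i1}=p_{i2}=1/s$. Only members of the pair can offer to an ordinary applicant. There are three cases.

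* If $s>r$, then $y>1/(s-1)$, and the members of the pair who are present offer.
* If $s<r$, then $y<1/s$, and nobody offers.
* If $s=r$, a member who is present without the other offers. If both are present, they play the game of Lemma 2 with $\varepsilon=1/k+o(1)$.

For $s\ne r$ all CEs give the same payoff to every department. Let $V(s,2)$ be its limit as $\delta\to0$. Define $V(r,2)$ in the same way, but crediting a department with $1/(r-1)$ whenever the applicant is ordinary and both members of the pair are present. By (1), these numbers do not depend on $z_1$, and

$$
1.9/k\le V(s,2)\le2.1/k .
$$

We now estimate how far the actual payoff at $s=r$ falls below $V(r,2)$, omitting $o(1)$ terms. A department is a contender with probability at most $2/k$, and then falls short by between $0$ and $\Delta/k$. It watches two other contenders with probability

$$
\beta=\frac{(r-1)(r-2)}{k(k-1)}>\frac45,
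$$

and then falls short by $\Delta$ if both pass.

By Lemma 2, the shortfall in an SPE is at most $2\Delta/k^2+\Delta/(2k-1)^2<\gamma$. If the contenders always play $F$, it is at least $\beta\Delta/(4k-3)>\Delta/(5k)$. Hence, for $s=r$ and small $\delta$:

$$
\text{every SPE of }\Gamma(S,2)\text{ pays everybody between }V(r,2)-\gamma\text{ and }V(r,2)+o(1); \tag{2}
$$

$$
\text{some CE of }\Gamma(S,2)\text{ pays everybody at most }V(r,2)-\frac{\Delta}{5k}. \tag{3}
$$

Choose $z_1$ different from all the numbers $V(s,2)$ and such that

$$
V(r,2)+\frac{3\Delta}k<z_1<V(r,2)+\frac{4\Delta}k. \tag{4}
$$

The left-hand side equals $V(r,2)+k\gamma$, and $z_1$ lies in the range announced above.

### 6.3. Nash equilibria and memoryless equilibria

For $n\ge3$ define

$$
V(s,n)=V(s,n-1)+w_1\theta(s,n)+\frac{w_2}s,\qquad
\theta(s,n)=\begin{cases}1/s&\text{if }z_1>V(s-1,n-1),\\ 1&\text{otherwise.}\end{cases}
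$$

Then $V(s,n)\ge2.8/k$ for $n\ge3$. For all $n\ge2$,

$$
\frac{1.9}k\le V(s,n)\le\frac{2.1}k+N\left(w_1+\frac1{k-N}\right)\le\frac1{\sqrt k}+O\!\left(\frac1k\right)<\frac{1.5}{\sqrt k}. \tag{5}
$$

**Lemma 3.** *For $n\ge2$, every SPE payoff in $\Gamma(S,n)$ lies within $o(1)$ of $[V(s,n)-\gamma,\,V(s,n)]$. For $n\ge3$ and small $\delta$, every SPE has $p_{i1}=\theta(s,n)$ and $p_{i2}=1/s$.*

**Proof.** The case $n=2$ was treated in Section 6.2. Let $n\ge3$. By induction, Lemma 1 applies with $m=V(s-1,n-1)+o(1)$ and an interval of length $\gamma+o(1)$.

An ordinary applicant is worth at most $1.01/k$. By (5), nobody offers. So $G_i$ lies within $o(1)$ of $[V(s,n-1)-\gamma,\,V(s,n-1)]$.

A specialist of kind 2 is worth at least $2/\sqrt k$. By (5), everybody offers, and $p_{i2}=1/s$.

Consider a specialist of kind 1 whose home is in $S$. The home offers, so only the comparison in Lemma 1 matters to the others.

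* If $n\ge4$, then $z_1<2.2/k<V(s-1,n-1)-k\gamma$, and they all pass.
* If $n=3$ and $s-1\ne r$, the continuation payoff is unique and $z_1\ne V(s-1,2)$. They all offer if $z_1>V(s-1,2)$, and all pass otherwise.
* If $n=3$ and $s-1=r$, they all offer, by (4).

In each case $p_{i1}=\theta(s,n)$, and (1) completes the induction. ∎

By (5), every SPE of the whole game pays at most $1/\sqrt k+O(1/k)$ when $\delta$ is small.

The same bound holds for a memoryless CE. We show by induction that its payoffs in $\Gamma(S,n)$ are at most $b_n+o(1)$, where

$$
b_n=y+n\left(w_1+\frac1{k-N}\right)\le\frac1{\sqrt k}+O\!\left(\frac1k\right)<z_2 .
$$

This is clear for $n=0$. The continuation depends only on who hires. So, for a non-home department facing $c\ge1$ offers to a specialist of kind 2, the gain from offering is $(z_2-\bar v)/(c+1)$, where $\bar v$ is an average of continuation payoffs. By induction this is positive, and so is the gain from offering alone. Thus $p_{i2}=1/s$. Also $G_i\le b_{n-1}+o(1)$, and (1) gives the claim.

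### 6.4. Construction of the correlated equilibrium

A department which joins $c$ others in offering succeeds only with probability $1/(c+1)$, and can be punished otherwise. So even a small punishment can limit the number of offers. This helps the home department, and so provides a larger reward for use one interview earlier.

**Lemma 4.** *Let $n\ge3$, let $\delta$ be small, and let $\rho$ be a CE of $\Gamma(S,n-1)$ with payoffs $\rho_i$.*

*(a) The game $\Gamma(S,n)$ has a CE with payoffs $\rho_i+w_1\theta(s,n)+w_2/s+o(1)$.*

*(b) Fix $\tau\in\{1,2\}$ and an integer $c$ with $1\le c\le s$. Suppose that each $\Gamma(S\setminus\{j\},n-1)$, $j\in S$, has a CE paying everybody at least $R$ and a CE paying everybody at most $P$, where*

$$
P\le\min\{R,z_\tau\},\qquad z_\tau\le R+c(R-P). \tag{6}
$$

*Then the coefficient of $w_\tau$ in (a) can be replaced by $1/c$.*

**Proof.** (a) If the current applicant is a specialist, play a fixed SPE of $\Gamma(S,n)$. If the applicant is ordinary, advise everybody to pass and continue with $\rho$. After a deviation, continue with any SPE.

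We have $u_2=1+w_1+w_2+o(1)>1.9$. By Theorem 1, $\rho_i\ge u_2/k>y$, so passing is optimal. The payoffs follow from (1) and Lemma 3.

(b) Change only the treatment of a specialist of kind $\tau$ whose home is in $S$. Advise the home and $c-1$ other fixed departments to offer. If all obey, continue with the CE paying at least $R$. If somebody deviates and the applicant is hired, continue with the CE paying at most $P$. If nobody hires, continue with any SPE.

Offering is dominant for the home. Another department advised to offer receives at least $\min\{z_\tau,R\}$ by obeying, and at most $P$ by passing. A department advised to pass receives at least $R$ by obeying, and at most $(z_\tau+cP)/(c+1)$ by offering. By (6), nobody gains by deviating. Now $p_{i\tau}=1/c$ for every $i$, and (1) applies. ∎

Say that $(s,n)$ has *surplus* $g$ if every $\Gamma(S,n)$ with $|S|=s$ has a CE paying everybody at least $V(s,n)+g-o(1)$.

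*The first surplus.* Take $(s,n)=(k-3,3)$, so that $s-1=r$. By (2) and (3) we may use

$$
R=V(r,2)-\gamma,\qquad P=V(r,2)-\frac\Delta{5k}.
$$

For large $k$ we have $R-P\ge\Delta/(6k)$, and (4) gives $0<z_1-R\le5\Delta/k$. So (6) holds with $\tau=1$ and $c=30$. Apply Lemma 4(b) with an SPE as $\rho$. Since $\theta(k-3,3)=1/(k-3)$, the pair $(k-3,3)$ has surplus

$$
w_1\left(\frac1{30}-\frac1{k-3}\right)-\gamma\ \ge\ 16\,k^{-3/2}.
$$

*Amplification.* Suppose that $(s-1,n-1)$ has surplus $g>0$, and that $c\le s$ satisfies $cg\ge z_2$. Use the corresponding CE as the reward and an SPE as the punishment. Then

$$
R=V(s-1,n-1)+g-o(1),\qquad P=V(s-1,n-1)+o(1).
$$

By (5), condition (6) holds with $\tau=2$ for small $\delta$. Taking an SPE as $\rho$, we find that $(s,n)$ has surplus $w_2(1/c-1/s)-\gamma$. For large $k$, two applications give the following.

| $(s,n)$ | surplus of $(s-1,n-1)$ | $c$ | surplus of $(s,n)$ |
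|---|---|---|---|
| $(k-2,4)$ | $16\,k^{-3/2}$ | $\lceil k/8\rceil$ | $6/k$ |
| $(k-1,5)$ | $6/k$ | $\lceil\sqrt k/3\rceil$ | $2/\sqrt k$ |

Indeed, $cg\ge2/\sqrt k$ in both rows, and the resulting surpluses are asymptotic to $7/k$ and $3/\sqrt k$. By Lemma 4(a), a surplus passes from $(s,n-1)$ to $(s,n)$. Hence $(k-1,n)$ has surplus $z_2=2/\sqrt k$ for all $5\le n\le N-1$.

*The whole game.* For $S=K$ and every $n\ge6$, condition (6) now holds with $\tau=2$ and $c=1$. Start from an SPE of $\Gamma(K,5)$. Apply Lemma 4(b) for $n=6,\dots,N$, each time taking the previous equilibrium as $\rho$. Each step adds at least $w_2-o(1)$ to every payoff. For small $\delta$, the resulting CE pays everybody at least

$$
(N-5)w_2-o(1)\ge N-6 .
$$

It follows that $N-6\le u_N\le N+1$, which proves part 2 of Theorem 4. It also gives $u_N/k\ge1/\sqrt k-7/k$, so part 1 follows from the bounds in Section 6.3. ∎

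## 7. Final remarks

The equilibrium of Section 6.4 never uses correlated private advice on its path. Such advice is given only after a deviation, to two departments, at the last interview but one. Its availability nevertheless moves every department from almost the lower bound of Theorem 1 to almost the upper bound.

All the comparisons above are between subgame perfect equilibria. We make no claim about Nash equilibria supported by threats which are not credible. Theorem 2 does not cover the weaker normal form notion of [10, Definition 2], in which a deviation is chosen without seeing the advice. For i.i.d. applicants, the largest value of an arbitrator lies between $k-O(\sqrt k)$ and $k$, and its exact value for a fixed $k\ge3$ remains open.

## References

[1] D. Abreu, On the theory of infinitely repeated games with discounting, *Econometrica* 56 (1988), 383–396.

[2] I. Ashlagi, D. Monderer and M. Tennenholtz, On the value of correlation, *J. Artificial Intelligence Res.* 33 (2008), 575–613.

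[3] R. J. Aumann, Subjectivity and correlation in randomized strategies, *J. Math. Econom.* 1 (1974), 67–96.

[4] V. Baston and A. Garnaev, Competition for staff between two departments, *Game Theory and Applications* 10 (2005).

[5] J.-P. Benoît and V. Krishna, Finitely repeated games, *Econometrica* 53 (1985), 905–922.

[6] T. Ezra, M. Feldman and R. Kupfer, Prophet inequality with competing agents, arXiv:2107.00357 (2021).

[7] A. Y. Garnaev, A game-theoretical model of competition for staff between two departments, *Banach Center Publ.* 71 (2006), 137–145.

[8] F. Gensbittel, D. Pizarro and J. Renault, Competition and recall in selection problems, *Dyn. Games Appl.* 14 (2024), 806–845; arXiv:2108.04501.

[9] A. Greenwald and K. Hall, Correlated Q-learning, in: *Proc. 20th International Conference on Machine Learning* (2003), 242–249.

[10] D. M. Ramsey and K. Szajowski, Correlated equilibria in competitive staff selection problem, *Banach Center Publ.* 71 (2006), 253–265; arXiv:math/0601289.
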